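# The Best Possible Regret of Thompson Sampling for Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling for $s$-sparse linear contextual bandits with $K$ arms, dimension $d$ and horizon $T$. Contexts are bounded and i.i.d., and no diversity condition is imposed. For $K\ge3$ and sufficiently high dimension, we determine up to universal constants the smallest worst-case regret that any prior can deliver. It is $K^{1/2}(s\log d)^{1/4}T^{3/4}$, and a spike-and-slab prior attains it. If the prior may change from round to round, the answer is $(Ks\log d)^{1/3}T^{2/3}$. The same dependence on $d$ and $T$ holds for two arms. Posterior sampling can therefore exploit sparsity when the parameter is not estimable, but no prior gives it the minimax rate $\sqrt T$. Moreover, no fixed prior chosen without knowledge of the horizon has regret $T^{1-\delta}\operatorname{polylog}d$.

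## 1 Introduction

In many sequential decision problems each action comes with a long list of features, of which only a few affect the reward. Sparse linear contextual bandits model this situation. One seeks regret bounds that depend on the ambient dimension only through its logarithm (Bastani and Bayati, 2020; Oh et al., 2021; Lee et al., 2025).

Thompson sampling (TS) is a natural candidate, since sparsity can be expressed in the prior. Chakraborty, Roy and Tewari (2022) proved a nearly dimension-free regret bound for TS with the prior of Castillo et al. (2015). They assume an anti-concentration condition under which the parameter can be estimated whatever arms are played, so their analysis does not need the algorithm to explore. In their conclusion they argue that estimability should be unnecessary, and they leave the analysis without it open.

Other algorithms need no such condition: regret $O(\sqrt{KsT\log(dT)})$ is attainable for arbitrary bounded contexts (Zhang, 2022; Flynn et al., 2025). Can a well-chosen prior do the same for ordinary TS? We make the following contributions.

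1. We give a fixed spike-and-slab prior for which exact TS has regret $O(K^{1/2}(s\log d)^{1/4}T^{3/4})$ under every bounded context distribution. We know of no earlier sublinear, nearly dimension-free frequentist bound for exact TS in this generality.
2. We prove a matching lower bound for **every** prior on $\mathbb R^d$ and every inflation of the noise variance. The prior need not be sparse or symmetric, and need not have any moments.
3. We show that the optimal exponent for round-dependent priors is $2/3$. We also show that a fixed, horizon-free prior attains no exponent below $1$.
4. We show that the algorithm of Chakraborty et al. has linear regret once anti-concentration is removed.

Section 2 describes the model. Section 3 states the results, outlines the proofs and discusses related work. Complete proofs are in the appendices.

**Notation:** We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th coordinate vector and $\delta_0$ for the point mass at the origin. The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

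## 2 Problem Formulation

In round $t$ the learner sees $x_1(t),\dots,x_K(t)\in\mathbb R^d$, selects $a_t\in[K]$ and receives
$$r(t)=x_{a_t}(t)^\top\beta^*+\epsilon(t).$$
Its regret is
$$R(T)=\sum_{t\le T}\Big\{\max_a x_a(t)^\top\beta^*-x_{a_t}(t)^\top\beta^*\Big\}.$$

### 2.1 Assumptions

**Assumption 2.1.**

(a) The tuples $(x_1(t),\dots,x_K(t))$ are i.i.d. over time, and $\|x_a(t)\|_\infty\le1$.

(b) $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1\le1$.

(c) The noise variables are $1$-sub-Gaussian and independent of each other and of all other randomness.

Arms in the same round may be dependent, and their covariance matrices may be singular. We write $\mathcal R_s(T)$ for the supremum of $\mathbb E R(T)$ over all instances satisfying Assumption 2.1.

### 2.2 Thompson Sampling and Prior

Fix probability measures $\Pi_t$ on $\mathbb R^d$ and numbers $v_t\ge1$. In round $t$, TS uses fresh randomness to draw $\tilde\beta_t$ from the distribution proportional to
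$$\exp\Big[-\frac1{2v_t}\sum_{\tau<t}\{r(\tau)-x_{a_\tau}(\tau)^\top\beta\}^2\Big]\Pi_t(d\beta).\tag{1}$$
It then plays a uniformly random maximizer of $x_a(t)^\top\tilde\beta_t$. Some convention on ties is necessary, since otherwise the prior $\delta_0$ could simulate any algorithm.

The choice $v_t=1$ gives the usual Gaussian-likelihood posterior, and $v_t>1$ gives a tempered one. We speak of a *fixed prior* when $(\Pi_t,v_t)=(\Pi,v)$ for all $t$, and of a *round-dependent prior* in general. Either kind may be tuned to $K,s,d,T$. We call $\tilde\beta_t=0$ a *null draw*.

Our upper bounds use the following prior. To sample from $\Pi^+$, choose $k\in[d]$ with probability proportional to $d^{-10k}$, choose a uniform support of size $k$, and fill it with independent $\mathrm{Unif}[-1,1]$ entries. For an integer $n$, set
$$\Pi^{(n)}=\frac{e^{6n}\delta_0+\Pi^+}{e^{6n}+1}.\tag{2}$$
This is a complexity prior in the style of Castillo et al. (2015), except that the empty model has a much larger weight.

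## 3 Main Results

### 3.1 The best regret over all priors

**Theorem 1.** *There is a universal $C$ with the following property. If $K\ge3$, $s\ge2$, $T\ge CK^2s^5\log d$ and $d\ge T^{20}$, then*
$$\inf_{\text{fixed priors}}\mathcal R_s(T)\asymp K^{1/2}(s\log d)^{1/4}\,T^{3/4},$$
$$\inf_{\text{round-dependent priors}}\mathcal R_s(T)\asymp (Ks\log d)^{1/3}\,T^{2/3}.$$
*For $K=2$ and $s\ge3$, the same holds with implied constants depending on $s$.*

We have not optimized the exponent $20$ or any numerical constant.

### 3.2 Algorithm and regret bound

**Theorem 2.** *Let $K\ge2$, $d\ge T\ge3$ and $\log d\le n\le T$. For every $s\in[d]$, TS with prior $\Pi^{(n)}$ and $v=1$ satisfies*
$$\mathcal R_s(T)\lesssim\sqrt{KnT}+T\sqrt{\frac{Ks\log d}{n}}.$$
*If instead $\Pi_t=\delta_0$ for $t\le n$ and $\Pi_t=\Pi^+$ for $t>n$, the first term can be replaced by $n$.*

**Discussion.** Under (2), TS plays uniformly until the data reject $\beta=0$. This takes at least $n$ rounds, and those rounds yield the second term. A signal of size $h$ needs about $n/h^2$ rounds to be detected, each costing about $h$. The worst case is $h\approx\sqrt{n/T}$, which yields the first term. A round-dependent prior avoids this cost because it can stop exploring at a set time.

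### 3.3 Lower bounds

The next theorem shows that every fixed prior faces the same trade-off.

**Theorem 3.** *There is a universal $c_0>0$ such that the following holds for every fixed prior. Let $T_1\le T\le d^{1/20}$ and $\sqrt{KT_1\log d}\le R\le c_0T_1$.*

*(a) If $K\ge3$ and $\mathcal R_1(T_1)\le R$, then for $2\le s\le T^{1/4}$,*
$$\mathcal R_s(T)\gtrsim T\min\Big\{\frac1s,\ \frac{K\sqrt{T_1s\log d}}{R}\Big\}.$$

*(b) If $K=2$ and $\mathcal R_3(T_1)\le R$, then $\mathcal R_2(T)\gtrsim T\sqrt{T_1\log d}/R$.*

Taking $T_1=T$ gives the exponent $3/4$. Taking $T_1\ll T$ shows that tuning to the horizon cannot be avoided.

**Corollary 1.** *Fix $K\ge2$ and $a,\delta>0$. There is no sequence of fixed priors, one for each $d$, such that for all large $d$ we have $\mathcal R_3(T)\le(\log d)^aT^{1-\delta}$ for every $T\le d$.*

Standard samplers do worse than the optimum in Theorem 1.

**Proposition 1.** *Let $K\ge3$.*

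*(a) Run Algorithm 1 of Chakraborty et al. (2022) with $\sigma=x_{\max}=1$ and uniform tie-breaking. For large $T$ and $d\ge T^{20}$, it has $\mathcal R_2(T)\ge cT$, where $c>0$ depends only on the constants of its prior. The hard instances satisfy all their assumptions except anti-concentration, with margin exponent $0$.*

*(b) Let $\tilde\beta_t$ be any randomized function of the past actions, played features and rewards, with $\tilde\beta_t\ne0$ almost surely. Suppose the learner acts greedily on $\tilde\beta_t$ with uniform tie-breaking. If $d\ge128T^3$, then $\mathcal R_1(T)\ge T/4$. This holds even when one arm is always optimal by a gap of at least $1/2$.*

Part (b) covers all continuous shrinkage priors and all posterior approximations that have a density.

**Sketch of the proof of Theorem 3.** We place a slightly better arm on a random coordinate $j$.

(i) Appendix B shows that a posterior draw almost never singles out $j$ before the rewards supply evidence of order $\log d$ for it. This holds for every prior, even though playing the arm reveals $j$.

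(ii) For $K\ge3$, two short arms $\pm\eta w$ in a random direction hide the better arm from all other nonzero draws. Only null draws then explore. Appendix C shows that small regret forces prior mass onto vectors that, in a second instance, end the null draws after $O(R^2/(KT_1))$ rounds.

(iii) For $K=2$, dense draws can explore as well. Appendix D shows that small regret forces a doubling inequality on the prior. In a second instance, this ends all exploration after $O(R^2/T_1)$ draws.

### 3.4 Comparison with existing literature

The closest negative result is Proposition 1 of Zhang (2022). It shows that TS with the uniform prior on a particular class of $N$ models has linear regret for $N$ rounds. Liu and Li (2016) prove an $\Omega(\sqrt{T/p})$ bound when the true model has prior mass $p$. Hamidi and Bayati (2020) show that uninflated Gaussian linear TS can have linear regret. Like these works, we use a good arm that the posterior neglects. Their arguments, however, concern a specified prior or a prior confined to a specified model class. Here the prior may place arbitrary weights on dense, tiny or enormous vectors purely to induce exploration. Theorem 2 shows that unusual weights really do help.

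Feel-Good TS (Zhang, 2022) attains $O(\sqrt{KsT\log(dT)})$ with a sparsity prior (Flynn et al., 2025). It multiplies (1) by a factor involving the contexts of unplayed arms. Theorem 1 shows that no prior can replace this modification. The $T^{2/3}$ lower bound of Hao et al. (2020) is of a different nature, as it concerns large action sets and applies to all algorithms.

Lee et al. (2025) obtain polylogarithmic regret through forced sampling, assuming a margin condition and compatibility on the optimal arm. The instance in Proposition 1(b) satisfies both conditions.

The round-dependent upper bound is an explore-then-exploit argument as in Langford and Zhang (2007). Appendix A uses the familiar prior-mass method (Ghosal et al., 2000). The lists in Appendix B are the reward-stack representation of a bandit (Lattimore and Szepesvári, 2020).

## 4 Conclusion

Estimability is not needed for TS to have sublinear, nearly dimension-free regret. Without diversity, however, the best exponent is $3/4$ for a fixed prior and $2/3$ for a round-dependent one, whereas the minimax exponent is $1/2$.

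Our lower bounds leave open the rates in moderate dimension, the dependence on $s$ when $K=2$, and likelihoods other than (1). The upper bound concerns the exact posterior, and we make no claim about the cost of sampling it.

## Appendix A: Proof of Theorem 2

We use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever exceeds $M_0/\delta$ with probability at most $\delta$.

Put $H=s\log d$ and $f_\tau(\beta)=x_{a_\tau}(\tau)^\top(\beta-\beta^*)$. Define
$$Q_t=\sum_{\tau\le t}f_\tau^2,\qquad \ell_t=\sum_{\tau\le t}\epsilon(\tau)f_\tau-\frac{Q_t}2,\qquad Z_t=\int e^{\ell_t}d\Pi^+,$$
$$D(\beta)=\frac1K\sum_a\mathbb E\min\{(x_a^\top(\beta-\beta^*))^2,1\}.$$
Let $N_t$ count the null draws up to time $t$. Acting greedily on $\beta$ costs at most $2\max_a\min\{|x_a^\top(\beta-\beta^*)|,1\}$. Its expected cost is therefore at most $2\sqrt{KD(\beta)}$.

**Upper bound on the likelihood.** For $S\subset[d]$, let $x_{\tau,S}$ be the played feature restricted to $S$, and let $V=I+\sum_{\tau\le t}x_{\tau,S}x_{\tau,S}^\top$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta$ and for all $t$,
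$$\Big\|\sum_{\tau\le t}\epsilon(\tau)x_{\tau,S}\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$
With $\delta=d^{-3|S|}$ the right side is at most $8|S|\log d$. The failure probabilities over nonempty $S$ sum to at most $1/T$.

For $\beta\in[-1,1]^d$, take $S$ to be the union of the supports of $\beta$ and $\beta^*$. Cauchy–Schwarz gives $\sum\epsilon(\tau)f_\tau\le(Q_t+4|S|)/4+8|S|\log d$. Hence
$$\ell_t(\beta)\le-Q_t(\beta)/4+9(\|\beta\|_0+s)\log d.$$

After a null draw the arm is uniform, so the conditional mean of $e^{-f_\tau^2/4}$ is at most $1-(1-e^{-1/4})D\le e^{-D/5}$. Thus $\exp(-Q_t/4+N_tD/5)$ is a supermartingale for each $\beta$. Integrate it against $\delta_0+d^{9\|\beta\|_0}\Pi^+(d\beta)$, which has mass at most $d^{11}$, and apply Ville's inequality. With probability $1-2/T$, for all $t\le T$,
$$\int e^{\ell_t+N_tD/5}\,d(\delta_0+\Pi^+)\le e^{9H}d^{12}\le e^{21H}.\tag{3}$$

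**Lower bound on the normalizer.** With probability $1-1/T$ we have $\sum_{\tau\le T}|\epsilon(\tau)|\le T^2$. Fix a set of size $s$ containing the support of $\beta^*$. The vectors with this support and $\|\beta-\beta^*\|_\infty\le d^{-3}$ have $\Pi^+$-mass at least $d^{-15s}$, and they satisfy $\ell_t\ge-2$. Therefore
$$Z_t\ge e^{-17H}\quad\text{for all }t\le T.\tag{4}$$

**The first $n$ draws are null.** Two more applications of Ville's inequality give $Z_t\le T$ and $\ell_t(0)\ge-t-\log T$ for all $t$, with probability $1-2/T$. For $t<n$, the posterior odds against the origin are then at most $T^2e^{-5n}\le T^{-3}$. So $N_n=n$ with probability $1-O(1/T)$. All the exceptional events together contribute $O(1)$ to the expected regret.

**Nonzero draws.** Conditional on being nonzero, $\tilde\beta_{t+1}$ has law $e^{\ell_t}\Pi^+/Z_t$. If $N_t\ge n$ and (3) and (4) hold at time $t$, Jensen's inequality bounds the mean of $D$ under this law by $190H/n$. Nonzero draws therefore cost $O(T\sqrt{KH/n})$ in total. This also proves the round-dependent statement, where the null draws cost at most $2n$.

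**Null draws.** These cost nothing if $D(0)=0$, so assume $D(0)>0$. By (3) and (4), the posterior mass of the origin is at most $\exp\{6n+38H-N_tD(0)/5\}$. This is at most $1/T$ once $N_t\ge\bar N:=5(6n+39H)/D(0)$. Hence $\mathbb EN_T\le\min(T,\bar N)+O(1)$, and the null draws cost at most
$$2\sqrt{KD(0)}\sqrt{T\bar N}+O(1)\lesssim\sqrt{KT(n+H)}.$$
Since $n\le T$, we have $\sqrt{KTH}\le T\sqrt{KH/n}$. The theorem follows. ∎

## Appendix B: Posterior draws and a random coordinate

### B.1 Conventions

From now on the noise is standard Gaussian. The symbol $o(1)$ denotes a quantity tending to zero as the horizon in use grows, uniformly in the other parameters. By choice of $c_0$ and $C$, the horizons in Theorems 1 and 3 exceed any given universal constant.

We use three standard facts.

*Anti-concentration.* Throughout, $w$ is uniform on $[-1,1]^d$ and is redrawn in every round. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986). So for $\beta\neq0$ the density of $w^\top\beta$ is at most $1/(\sqrt2\|\beta\|)$. In particular,
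$$\mathbb P(|w^\top\beta|\le a)\le\frac{\sqrt2a}{\|\beta\|},\qquad\mathbb P\Big(w^\top\beta<-\frac{\|\beta\|}4\Big)\ge\frac14.\tag{5}$$

*Signs.* The observations $(x,r)$ and $(-x,-r)$ have the same likelihood, and the noise is symmetric. We therefore record a play of either of $\pm x$ as an observation at $x$.

*Small terms.* Suppose we delete a term of size at most $\eta$ from each mean reward. By the chain rule and Pinsker's inequality, the law of the trajectory changes by at most $\eta\sqrt T/2$ in total variation. We call the result the *modified process*. Its regret is still computed from $\beta^*$.

### B.2 A comparison lemma

Given a positive function $\ell$ on $\mathbb R$ and $\kappa\ge1$, call $b$ *unsupported* if $\ell(b)\le\kappa\ell(b')$ whenever $|b'|\le|b|/3$.

**Lemma B.1.** *Let $\mu$ be a finite nonzero measure on $\mathbb R^d$, and let $\ell$ be positive, bounded and continuous. Let $\mu_j$ be the probability measure proportional to $\ell(\beta_j)\mu(d\beta)$. For $0<\rho\le1$, put*
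$$\mathcal E_j=\{\beta:|\beta_j|>\rho\|\beta\|,\ \beta_j\text{ is unsupported}\}.$$
*Then $\sum_{j\in[d]}\mu_j(\mathcal E_j)\le21\kappa/\rho^2$.*

*Proof.* Let $q=\lceil18/\rho^2\rceil$. We may assume $d>q$. Let $B$ consist of $q$ indices with the smallest normalizers $z_k=\int\ell(\beta_k)d\mu$, and set $g(\beta)=q^{-1}\sum_{k\in B}\ell(\beta_k)$.

If $\beta\in\mathcal E_j$, fewer than $9/\rho^2\le q/2$ coordinates satisfy $|\beta_k|>|\beta_j|/3$. Hence $\ell(\beta_j)\le2\kappa g(\beta)$. For $j\notin B$ we also have $z_j\ge\int g\,d\mu$, so
$$\mu_j(\mathcal E_j)\le2\kappa\,\frac{\int_{\mathcal E_j}g\,d\mu}{\int g\,d\mu}.$$
Each $\beta$ lies in at most $\rho^{-2}$ of the sets $\mathcal E_j$. The sum is thus at most $q+2\kappa/\rho^2$. ∎

### B.3 Adaptively collected data

Fix $\gamma,\Delta>0$ and $m$ disjoint blocks of coordinates, of a common size $p\ge d/(2m)$. Let $J=(j_1,\dots,j_m)$ consist of one uniform index from each block, chosen independently.

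A *list process* uses fair coins and three i.i.d. lists, all independent of each other and of $J$.

- The entries of lists 1 and 2 are observations $(x,r)$.
- An entry of list 3 is an independent pair $I\sim\mathrm{Unif}[m]$, $y\sim\mathsf N(\Delta,1)$. Reading it produces the observation $(\gamma e_{j_I},y)$.

In round $t$ the process draws $\tilde\beta_t$ from (1), using the observations read so far. On heads it reads the next entry of list 1. On tails it reads the next entry of list 2 or list 3, by an arbitrary rule. A *spike* occurs at $(t,i)$ if $|\tilde\beta_{t,j_i}|>\rho\|\tilde\beta_t\|$.

**Lemma B.2.** *Let $d\ge T^{20}$, $m\le T^{1/4}$ and $T^{-5}\le\rho\le1$. For any round-dependent prior, with probability $1-o(1)$, every spike $(t,i)$ with $t\le T$ satisfies*
$$n\Delta^2\ge\frac{\log d}{54},\qquad0<Y\le4n\gamma\Delta,\qquad\frac{v_t\log d}{5Y}\le\tilde\beta_{t,j_i}\le\frac{12\Delta}\gamma.$$
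*Here $n$ counts the entries of list 3 with $I=i$ read before round $t$, $\bar y$ is their mean reward, and $Y=n\gamma\bar y$.*

*Proof.* Take $\kappa=d^{0.3}$. Given the coins, the lists and $J$, the posterior in round $t$ is determined by the number $k<T$ of entries read from list 3.

Fix $(t,k,i)$ deterministically. Condition on the coins, the lists and all indices other than $j_i$. The corresponding posterior is proportional to $\ell(\beta_{j_i})\mu(d\beta)$, where
$$\ell(b)=\exp\{(Yb-n\gamma^2b^2/2)/v_t\}.$$
Neither $\ell$ nor $\mu$ depends on $j_i$. By Lemma B.1, the expected posterior mass of $\mathcal E_{j_i}$ is at most $21\kappa/(\rho^2p)$. Summing over $(t,k,i)$, the probability that some spike has an unsupported value is at most $42m^2T^{12}d^{-0.7}=o(1)$.

Now suppose that $b=\tilde\beta_{t,j_i}$ is not unsupported. For some $|b'|\le|b|/3$,
$$v_t\log\kappa<Y(b-b')-\tfrac12n\gamma^2(b^2-b'^2)\le\tfrac43|Yb|-\tfrac49n\gamma^2b^2.$$
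It follows that $b$ has the sign of $Y$, and that
$$\frac{3v_t\log\kappa}{4|Y|}<|b|<\frac{3|\bar y|}\gamma,\qquad n\bar y^2>\log\kappa\ge6\log T.$$

A union bound over $i$ and $n\le T$ gives $n(\bar y-\Delta)^2\le3\log T$ throughout, except with probability $2mT^{-1/2}$. Then $|\bar y-\Delta|<|\bar y|/\sqrt2$, so $0<\bar y\le4\Delta$. Substituting this into the last display proves the three claims. ∎

## Appendix C: Lower bounds for $K\ge3$

### C.1 The instances

Let $x_0$ be either $0$ or a coordinate vector outside the blocks. Set
$$\beta^*=\tfrac12x_0+\alpha\sum_{i\le m}e_{j_i},\qquad\Delta=\gamma\alpha,\qquad0<\gamma\le1.$$
Each round has an independent fair coin, uniform sign $\xi$, vector $w$ and index $I\sim\mathrm{Unif}[m]$.

- On heads, $x_a=(-1)^a\xi x_0$ for all $a$.
- On tails, $x_a=(-1)^a\eta w$ for $a<K$, and $x_K=\xi\gamma e_{j_I}$.

We always take $T^{-3}\le\eta\le\min(T^{-3/4},\Delta/2)$ and $\rho=\eta T^{-5/4}$. Let $U_t\sim\mathrm{Unif}[K]$ be the arm played if the draw in round $t$ is null. In the modified process, the arms $\pm\eta w$ return pure noise.

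Define the *blind process* using the same randomness as the modified process. On tails it observes arm $K$ exactly when $\tilde\beta_t=0$ and $U_t=K$, and otherwise it observes $\eta w$. This decision does not depend on the round's $w$, $I$ or noise. The blind process therefore has the law of a list process.

**Lemma C.1.** *Outside an event of probability $o(1)$, the modified and blind processes make the same draws up to the first spike of the blind process. If there is no spike, the modified process has $R(T)\ge\Delta T/16$.*

*Proof.* The processes can separate only in a tails round with $\tilde\beta_t\ne0$ and $\gamma|\tilde\beta_{t,j_I}|\ge\eta|w^\top\tilde\beta_t|$. By (5), the probability that this happens in some round without a spike is at most $\sqrt2T\rho/\eta=o(1)$.

With probability $1-o(1)$, at least $T/8$ rounds have tails, $\xi=1$ and $U_t\ne K$. If the processes never separate, each of these rounds costs at least $\Delta-\eta\ge\Delta/2$. ∎

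For $j_0\in[d]$, $2\le s\le T^{1/4}$ and $1\le M\le T^2$, let $\mathcal I(j_0,M)$ be the random instance with
$$x_0=e_{j_0},\quad m=s-1,\quad\alpha=\frac1{2m},\quad\eta=T^{-3},\quad\Delta=\min\Big\{\frac1{2m},\sqrt{\frac{Km\log d}{162M}}\Big\}.$$

**Lemma C.2.** *Suppose that on $\mathcal I(j_0,M)$ either the modified or the blind process makes at most $M$ null draws with probability at least $1/2$. Then*
$$\mathcal R_s(T)\gtrsim T\min\{1/s,\sqrt{Ks\log d/M}\}.$$

*Proof.* Put $\bar n=\log d/(54\Delta^2)$. Among the first $\lfloor M\rfloor$ null draws of the blind process, the number that observe coordinate $j_i$ is dominated by $\mathrm{Bin}(\lfloor M\rfloor,1/(2Km))$. The mean is at most $\bar n/6$. By Chernoff's bound, this number reaches $\bar n$ with probability at most $2^{-\bar n}$. Since $\bar n\ge m^2\log d/14$, we have $m2^{-\bar n}=o(1)$.

By Lemmas B.2 and C.1, outside an event of probability $o(1)$, any first spike is preceded by more than $M$ null draws in both processes. So with probability at least $1/2-o(1)$ there is no spike and $R(T)\ge\Delta T/16$. Returning to the original process changes this probability by $o(1)$. Some value of $J$ has expected regret at least the average. ∎

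### C.2 Round-dependent priors

Under the conditions of Theorem 1, let $R=(Ks\log d)^{1/3}T^{2/3}$, so that $R\le T/s$. We may assume $\mathcal R_s(T)\le R$.

On $\mathcal I(1,24R)$, each null draw costs at least $1/6$ in expectation because of the heads rounds. Hence there are at most $24R$ null draws with probability at least $3/4$, and at least $3/4-o(1)$ in the modified process. Lemma C.2 gives $\mathcal R_s(T)\gtrsim R$. ∎

### C.3 Proof of Theorem 3(a)

Put $\pi_0=\Pi(\{0\})$. If $\pi_0=0$, apply Lemma C.2 with $M=1$. Assume from now on that $\pi_0>0$.

**Step 1: small regret constrains the prior.** Use the instance of Section C.1 at horizon $T_1$, with $x_0=0$, a single block $[d]$, and
$$\alpha=1/24,\qquad\Delta=128R/T_1,\qquad\eta=T_1^{-3/4},\qquad\rho=T_1^{-2}.$$
This instance is $1$-sparse, so $R(T_1)\ge\Delta T_1/16=8R$ has probability at most $1/8$. By Lemma C.1, the blind process has a spike with probability at least $7/8-o(1)$. By Markov's inequality, it reads list 3 at most $4T_1/K$ times with probability at least $7/8$.

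Set $F=384\Delta^2T_1/K$. Then $F\asymp R^2/(KT_1)$ and $F\ge\log d$. Define
$$G_j=\Big\{\beta:\ \|\beta\|\le T_1^2,\ \ \frac{v\log d}{5F}\le\beta_j\le\frac12\Big\}.$$
By Lemma B.2, with probability at least $1/2$ some round has $\tilde\beta_t\in G_{j_1}$ and $Y\le F$. Fix a value $j$ of $j_1$ for which this remains true conditionally.

Let $\Lambda_t(\beta)$ be the factor that the pure-noise observations contribute to (1), divided by its value at $\beta=0$. Since $v\ge1$, it is a supermartingale with mean at most one. When $Y\le F$, the posterior mass of $G_j$ is at most $\pi_0^{-1}\int_{G_j}\Lambda_te^{F\beta_j/v}d\Pi$. Taking expectations and summing over $t$ gives the deterministic inequality
$$\int_{G_j}e^{F\beta_j/v}\,d\Pi\ge\frac{\pi_0}{2T_1}.\tag{6}$$

**Step 2: the null draws stop early.** Run the blind process on $\mathcal I(j,M)$ at horizon $T$, with $M=624F+1$. We measure likelihoods relative to $\beta=0$.

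By the strong law, with probability $1-o(1)$ the following holds for all $n\ge\log d$: the first $n$ rounds contain at least $n/3$ heads, and their recorded mean reward is at least $3/8$. For $0\le\beta_j\le1/2$, these rounds contribute at least
$$n\beta_j/(24v)\tag{7}$$
to the log-likelihood. On $G_j$, and for $n\ge624F$, this is at least $F\beta_j/v+5\log d$.

Let $\epsilon_t$ be the recorded noise. At any time, the tails rounds contribute at least $-W(\beta)$, where
$$W(\beta)=\sum_{t\le T}\ \sum_{x\in\{\eta w_t,\ \gamma e_{j_{I_t}}\}}\big\{(|\epsilon_t|+1)|x^\top\beta|+(x^\top\beta)^2\big\}.$$
Suppose $\|\beta\|\le T^2$. Averaging also over $J$, both choices of $x$ have $\mathbb E(x^\top\beta)^2\le T^{-2}$. Thus $\mathbb EW(\beta)\le6$.

Let $\nu$ be the probability measure proportional to $e^{F\beta_j/v}\Pi$ on $G_j$. By Markov's inequality, $\int W\,d\nu\le\log d$ with probability $1-o(1)$. Jensen's inequality and (6) then bound the posterior normalizer below by $d^4\pi_0/(2T)$ for every $n\ge624F$.

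From then on the origin has posterior mass at most $2T/d^4$. So with probability $1-o(1)$ there are at most $M$ null draws. Lemma C.2 completes the proof. ∎

## Appendix D: Lower bounds for $K=2$

### D.1 The instances

Let $\log d\le M\le T/8$, and set
$$\eta=1/T,\qquad\Delta=\sqrt{\log d/(55M)},\qquad\gamma=2\Delta.$$
Draw $j$ uniformly from $\{4,\dots,d\}$ and put $\beta^*=(e_1+e_j)/2$. Let $Q$ be a law on $[-1,1]^d$ under which $|x_k|\le\eta$ for all $k\ge4$. Each round has a fair coin.

- On heads, the arms are $\pm x$ with $x\sim Q$.
- On tails, the arms are $\eta e_1$ and $\gamma e_j$.

The modified process deletes the term $x_j/2$ from the heads rewards. It is a list process with $m=1$. Call $\beta$ *aligned* if $\beta_1>T^{-3}\|\beta\|$.

**Lemma D.1.** *If the modified process makes at most $M$ unaligned draws with probability at least $1/2$, then $\mathcal R_2(T)\gtrsim T\sqrt{\log d/M}$.*

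*Proof.* An aligned draw that selects $\gamma e_j$ is a spike with $\rho=T^{-4}$. If there are at most $M$ unaligned draws, the first such selection follows at most $M$ plays of $\gamma e_j$. Since $M\Delta^2<\log d/54$, Lemma B.2 excludes this outside an event of probability $o(1)$.

So with probability at least $1/2-o(1)$, the arm $\gamma e_j$ is played at most $T/8$ times while at least $T/4$ rounds have tails. The regret is then at least $\Delta T/16$. ∎

**Round-dependent priors.** Let $R=(\log d)^{1/3}T^{2/3}$ and assume $\mathcal R_2(T)\le R$. Let $Q$ be the law of $e_1/2+\eta w$. By (5), an unaligned draw errs on heads with probability at least $1/4$, at a cost of at least $1/4$. The expected number of unaligned draws is thus at most $32R$. Lemma D.1 with $M=128R$ gives $\mathcal R_2(T)\gtrsim R$. ∎

### D.2 Small regret forces a doubling inequality

Write $\beta=(u,z)$ with $u=(\beta_1,\beta_2,\beta_3)$. Let $\bar w$ be $w$ with its first three coordinates set to zero. Put
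$$\theta=10^{-4},\qquad h=10^8R/T_1,\qquad F=h^2T_1.$$
Under the hypotheses of Theorem 3, $h\le1/3$ and $F\ge\log d$. Define
$$\mu(d\beta)=e^{-11F\|u\|^2/v}\,\Pi(d\beta),\qquad G_r=\{\theta/4\le\beta_1\le5\theta,\ \|u\|\le20\theta,\ \|z\|\le r\}.$$

**Lemma D.2.** *Under the hypotheses of Theorem 3(b), we have $e^{F/v}\ge9$. Moreover, for all $r\ge1$ and all integers $k\ge1$,*
$$\mu(\|z\|\le2^kr)\le e^{25kF/v}\,\Pi(G_r).$$

*Proof.* For $\sigma=(\sigma_2,\sigma_3)\in\{\pm1\}^2$, consider the instance with parameter $\beta^\sigma=\theta(e_1+\sigma_2e_2+\sigma_3e_3)$ and arms $\pm x$. The vector $x$ has one of six equally likely types.

| Type | $x/h$ | Mean reward of $x$ |
|---|---|---|
| 1 | $e_1+\bar w/r$ | $h\theta$ |
| 2 | $\sigma_2e_2$ | $h\theta$ |
| 3 | $2e_1-\sigma_2e_2$ | $h\theta$ |
| 4 | $3e_1+\sigma_2e_2$ | $4h\theta$ |
| 5 | $\sigma_3e_3$ | $h\theta$ |
| 6 | $3e_1-\sigma_3e_3$ | $2h\theta$ |

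The recorded data do not depend on the actions, and the mean rewards do not depend on $\sigma$. We may therefore run all four instances with the same types, vectors $\bar w$ and rewards.

*Small regret confines the draws to a cone.* Let
$$\mathcal C_\sigma=\{0<\sigma_2\beta_2<2\beta_1,\ \ 0<\sigma_3\beta_3<3\beta_1,\ \ \|z\|\le4r\beta_1\}.$$
These four cones are disjoint. By the table and (5), a draw outside $\mathcal C_\sigma$ errs with probability at least $1/24$. Each error costs at least $2h\theta$.

Hence there is a round $t>T_1/2$ whose posteriors $P^\sigma$ satisfy $\mathbb E\sum_\sigma P^\sigma(\mathcal C_\sigma^c)\le96R/(h\theta T_1)<1/100$. With probability at least $0.9$,
$$\sum_\sigma P^\sigma(\mathcal C_\sigma^c)\le1/10.\tag{8}$$

*Comparing the instances fixes the scale.* Let $L_\sigma$ be the likelihood factor in (1) relative to $\beta=0$, and let $Z_\sigma=\int L_\sigma d\Pi$. Let $n_k$ and $Y_k$ be the count and the reward sum of type $k$. The part of $v\log L_\sigma$ that depends on $\sigma$ is $\sigma_2\beta_2B_2+\sigma_3\beta_3B_3$, where
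$$B_2=h(Y_2-Y_3+Y_4)-h^2(3n_4-2n_3)\beta_1,\qquad B_3=h(Y_5-Y_6)+3h^2n_6\beta_1.$$
Since $F\ge\log d\to\infty$, Chebyshev's inequality gives, with probability $1-o(1)$,
$$B_2=\tfrac{h^2t}6\{4\theta+o(1)-(1+o(1))\beta_1\},\qquad B_3=\tfrac{h^2t}6\{(3+o(1))\beta_1-\theta+o(1)\}.$$
Thus $B_2<0$ whenever $\beta_1>5\theta$, and $B_3<0$ whenever $\beta_1<\theta/4$.

Choose $\sigma$ to maximize $Z_\sigma$. Let $\sigma'$ and $\sigma''$ be obtained from it by flipping $\sigma_2$ and $\sigma_3$ respectively. On $\mathcal C_\sigma\cap\{\beta_1>5\theta\}$ we have $L_\sigma\le L_{\sigma'}$, so this set has $P^\sigma$-mass at most $P^{\sigma'}(\mathcal C_{\sigma'}^c)$. Likewise, $\mathcal C_\sigma\cap\{\beta_1<\theta/4\}$ has $P^\sigma$-mass at most $P^{\sigma''}(\mathcal C_{\sigma''}^c)$. The rest of $\mathcal C_\sigma$ lies in $G_r$. By (8),
$$P^\sigma(\mathcal C_\sigma\cap G_r)\ge9/10.\tag{9}$$
On $G_r$ we have $L_\sigma\le e^{F/v}L_{\sigma'}$, while $P^{\sigma'}(\mathcal C_\sigma)\le1/10$. So (9) implies $e^{F/v}\ge9$.

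*Upper bound on the normalizers.* For each $\sigma$ and $\beta$, the ratio $L_\sigma(\beta)/L_\sigma(\beta^\sigma)$ has mean at most one. Also $L_\sigma(\beta^\sigma)\le e^{F/v}$ with probability $1-o(1)$. Hence, with probability at least $0.9-o(1)$, all four integrals $\int_{G_r}L_\sigma d\Pi$ are at most $40e^{F/v}\Pi(G_r)$. Together with (9), this gives
$$\max_\sigma Z_\sigma\le45e^{F/v}\Pi(G_r).\tag{10}$$

*Lower bound on one normalizer.* Fix $\sigma=(1,1)$. Split the recorded features as $x_\tau=(x'_\tau,x''_\tau)$ to match $(u,z)$, and write $y_\tau$ for the rewards. We have $\|x'_\tau\|^2\le10h^2$, and $\|\sum y_\tau x'_\tau\|\le F$ with probability $1-o(1)$. Using $(a+b)^2/2\le a^2+b^2$, we obtain
$$v\log L_\sigma\ge-F-11F\|u\|^2-V(z),\qquad V(z)=\Big|\sum y_\tau z^\top x''_\tau\Big|+\sum(z^\top x''_\tau)^2.$$
For $\|z\|\le2r$ we have $\mathbb EV(z)\le\sqrt{8F/3}+4F/3\le2F$. Apply Markov's and Jensen's inequalities to the normalized restriction of $\mu$ to this set. With probability at least $0.9-o(1)$,
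$$Z_{(1,1)}\ge e^{-21F/v}\mu(\|z\|\le2r).\tag{11}$$

All these events hold together with positive probability. Since $45\le e^{2F/v}$, (10) and (11) give the deterministic inequality
$$\mu(\|z\|\le2r)\le e^{24F/v}\Pi(G_r)\le e^{25F/v}\mu(\|z\|\le r).$$
It holds for every $r\ge1$, and iteration proves the lemma. ∎

### D.3 Proof of Theorem 3(b)

Use the modified process of Section D.1. Let $Q$ choose $e_1$, $e_2$, $e_3$ or $\eta\bar w$ with equal probabilities. Set
$$\zeta=10^{-8},\qquad r_0=\zeta T,\qquad G=G_{r_0},\qquad n_0=C_1F,\qquad M=2n_0,$$
where $C_1$ is a large universal constant. For small $c_0$ we have $M\le T/8$. Lemma D.2 gives $\Pi(G)>0$ and $v\le F$.

Let $L_n$ be the likelihood factor after $n$ rounds, relative to $\beta=0$. Write
$$L_n(\beta)=e^{\{A_n(u)+B_n(\beta)\}/v}\Lambda_n(z).$$
Here $A_n$ comes from the heads observations at $e_1,e_2,e_3$, the term $B_n$ comes from the tails rounds, and $\Lambda_n$ comes from the observations at $\eta\bar w$. Each bound below holds simultaneously for $n_0\le n\le T$.

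**The terms $A_n$ and $B_n$.** With probability $1-o(1)$, each heads type has been seen $(1\pm\zeta)n/8$ times. On the same event, the mean rewards at $e_1,e_2,e_3$ are within $\zeta$ of $1/2,0,0$. Direct substitution gives
$$A_n\ge\frac{n\theta}{80}\ \text{ on }G,\qquad A_n(u)\le n\Big\{\frac{\max(\beta_1,0)}{10}+10\zeta^2-\frac{\|u\|^2}{40}\Big\}.\tag{12}$$

An arm played $k$ times with mean reward $\bar y$ contributes at most $k\bar y^2/2$ to $B_n$. Apply the Gaussian union bound from Lemma B.2 to both tails arms. With probability $1-o(1)$, for all $\beta$,
$$B_n(\beta)\le n\Delta^2+6\log T\le\zeta n.$$

**The normalizer.** An observation $(x,y)$ reduces $v\log L_n$ by at most $|y||x^\top\beta|+(x^\top\beta)^2/2$. Average this quantity over $\Pi(\cdot\mid G)$.

For observations at $\eta\bar w$, the resulting variables are i.i.d. with mean at most $\zeta$. By the maximal inequality for running means, all their running means are at most $20\zeta$ with probability at least $0.95$. They then sum to at most $3\zeta n$.

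For the first $T$ entries of the two tails lists, the sum has expectation $O(1)$. This uses $\eta=1/T$, and that the average of $\beta_j^2$ over $j$ is at most $r_0^2/(d-3)$ on $G$. The sum is therefore at most $\zeta n_0$ with probability $1-o(1)$. By Jensen's inequality and (12),
$$\int L_n\,d\Pi\ge e^{n\theta/(100v)}\Pi(G).\tag{13}$$

**Unaligned vectors of moderate norm.** Let $\mathcal D$ be the set of unaligned vectors with $\|z\|\le2^{240}r_0$. For large $T$, on $\mathcal D$ we have $\beta_1\le T^{-3}\|u\|+1/T$. So (12) gives $A_n\le\zeta n-n\|u\|^2/80$ there, and $n/80\ge11F$.

The integral of $\Lambda_n$ against $\mu$ over $\mathcal D$ is a supermartingale. By Ville's inequality and Lemma D.2, with probability at least $0.95$,
$$\int_{\mathcal D}L_n\,d\Pi\le20\,e^{(2\zeta n+6000F)/v}\Pi(G).\tag{14}$$

**Vectors of large norm.** For $k>240$, let $\mathcal S_k=\{2^{k-1}r_0<\|z\|\le2^kr_0\}$. For $\beta\in\mathcal S_k$ and any $y$, Jensen's inequality and the density bound of Section B.1 give
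$$\mathbb E\,e^{-(y-\eta\bar w^\top\beta)^2/(2v)}\le\Big(\frac{\sqrt\pi}{\eta\|z\|}\Big)^{1/v}\le2^{-k/(2v)}.$$

Let $n'$ count the observations at $\eta\bar w$, and let $y_\tau$ denote their rewards. The last display shows that
$$2^{kn'/(2v)}e^{-\sum y_\tau^2/(2v)}\int_{\mathcal S_k}\Lambda_n\,d\mu$$
is a supermartingale. Except with probability $2^{-k}$, it never exceeds $2^k\mu(\mathcal S_k)$.

With probability $1-o(1)$ we have $\sum y_\tau^2\le n$. Also, (12) implies $A_n\le n-n\|u\|^2/80$ everywhere. Using Lemma D.2 and $2\le e^{F/v}$, we conclude that
$$\int_{\mathcal S_k}L_n\,d\Pi\le e^{(2n+26kF-kn/30)/v}\Pi(G)\le e^{-kn/(60v)}\Pi(G).\tag{15}$$
Since $n\ge v$, these bounds sum to at most $\Pi(G)$.

**Counting the unaligned draws.** Combine (13), (14) and (15). With probability at least $0.85$, for every $n\ge n_0$, the posterior mass of the unaligned vectors is at most $e^{-n\theta/(200v)}$.

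The expected number of unaligned draws made in rounds where this bound holds is at most $200v/\theta\le200F/\theta$. For large $C_1$, that number is at most $n_0-1$ with probability at least $0.9$. So there are at most $M$ unaligned draws with probability at least $3/4$. Since $M\asymp R^2/T_1$, Lemma D.1 completes the proof. ∎

## Appendix E: Remaining proofs

**Proof of Theorem 1.** For the upper bounds, use Theorem 2 with $n=\lceil\sqrt{Ts\log d}\rceil$ and $n=\lceil(Ks\log d)^{1/3}T^{2/3}\rceil$ respectively. The round-dependent lower bounds were proved in Sections C.2 and D.1.

For a fixed prior and $K\ge3$, take $T_1=T$ and $R=K^{1/2}(s\log d)^{1/4}T^{3/4}$. For large $C$ we have $\sqrt{KT\log d}\le R\le c_0T/s$. Either $\mathcal R_s(T)>R$, or Theorem 3(a) applies and gives $\mathcal R_s(T)\gtrsim R$. For $K=2$, argue in the same way with Theorem 3(b) and $R=(\log d)^{1/4}T^{3/4}$. ∎

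**Proof of Corollary 1.** Suppose such priors exist. Choose $T_1$ polylogarithmic in $d$, with $(\log d)^aT_1^{-\delta}\le c_0$ and $c_0^2T_1\ge K\log d$. Apply Theorem 3 with $R=c_0T_1$ and $T=\lfloor d^{1/20}\rfloor$. It gives $\mathcal R_2(T)\gtrsim T/\sqrt{T_1}$, which contradicts the assumed bound for large $d$. ∎

**Proof of Proposition 1(a).** That algorithm has $v_t=1$ and a uniform first action. Its prior $\pi_d$ on the model size satisfies $\pi_d(1)\ge A_1d^{-A_3}\pi_d(0)$ for constants $A_1,A_3>0$. Its Laplace slab has parameter $1\le\lambda_t\le4\sqrt{t\log d}$. For $G=\{be_1:1/4\le b\le1/2\}$, it follows that
$$\Pi_t(G)\ge\tfrac18A_1d^{-A_3-1}e^{-2\sqrt{t\log d}}\,\Pi_t(\{0\}).$$

Run the blind process on $\mathcal I(1,M)$ with $s=2$. On $G$, the function $W$ of Section C.3 is at most $W(e_1)$, and $W(e_1)\le\log d$ with probability $1-o(1)$. By (7), the log-likelihood on $G$ is then at least $n/96-\log d$ after $n\ge\log d$ rounds.

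So the origin has posterior mass at most $T^{-2}$ once $t\ge C'\log d$, where $C'$ depends only on $A_1$ and $A_3$. Lemma C.2 with $M=\min(T,C'\log d)$ gives linear regret.

Each arm in this instance is bounded and symmetric. It is also $1$-sub-Gaussian in every direction and has covariance at most the identity. Their margin condition is vacuous at exponent $0$. This verifies the claim about the assumptions. ∎

**Proof of Proposition 1(b).** Draw $j$ uniformly from $[d]$ and put $\eta=1/(2\sqrt T)$. Let $\beta^*=x_K=e_j$, and let $x_a=(-1)^a\eta w$ for $a<K$. Arm $K$ is always optimal by at least $1/2$.

Consider a reference run in which arm $K$ is unavailable and all rewards are pure noise. It is independent of $j$. The modified process agrees with it until a round with $|\tilde\beta_{t,j}|\ge\eta|w^\top\tilde\beta_t|$. By (5) and $\|\beta\|_1\le\sqrt d\|\beta\|$, such a round occurs with probability at most $\sqrt2T/(\eta\sqrt d)\le1/4$.

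Restoring the true rewards changes probabilities by at most $\eta\sqrt T/2=1/4$. So with probability at least $1/2$ arm $K$ is never played, and the regret is then at least $T/2$. ∎
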